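# A Sample-Optimal Reduction of the Elastic Net to Support Vector Machines with an Extension to Piecewise Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. reduced the Elastic Net with $p$ features to a squared hinge loss Support Vector Machine (SVM) with $2p$ samples. Their reduction needs an L1 budget rather than an L1 penalty, assumes that the budget is tight, and makes sparse data dense. We show that one extra sample removes these restrictions. Every penalized Elastic Net reduces in linear time to one SVM with $2p+1$ samples, preserving sparsity and the accuracy of approximate solutions. Every constrained Elastic Net, tight or not, also reduces to one SVM with $2p+1$ samples. More generally, $k+1$ samples suffice for a large class of piecewise quadratic losses and penalties with $k$ corners. Finally, we prove that $2p+1$ is exactly optimal for the penalized problem in two different models of reduction.

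## 1 Introduction

The Elastic Net [14] is a standard method for feature selection, and a great deal of work has gone into fast SVM solvers. An exact reduction makes these solvers available to the Elastic Net. Jaggi [6] gave such a reduction for the constrained Lasso. Zhou, Chen, Song, Gardner, Weinberger and Chen [13] extended it to the constrained Elastic Net and the SVM with squared hinge loss.

Their reduction, called SVEN, does not cover the *penalized* problem solved by packages such as *glmnet* [5]. The budget that corresponds to a given penalty is the L1 norm of the unknown solution, and the experiments in [13] obtain it by running *glmnet* first. SVEN can also return a wrong answer when the budget is not tight, and it is specific to the squared loss.

In this paper we add one training sample, the *anchor*. It lets us replace the fixed linear term of the SVM dual by a linear term of our choice. For data with $n$ inputs and $p$ features we obtain the following reductions, each with a single SVM call.

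| | Problem | Condition | Samples | Dimension | Keeps sparsity |
|---|---|---|---|---|---|
| SVEN [13] | budget $t$ | budget is tight | $2p$ | $n$ | no |
| Theorem 1 | penalties $\mu_j\ge0$ | none | $2p+1$ | $n+2p+1$ | yes |
| Theorem 2 | penalty $\lambda_1>0$ | SVM has a class weight | $2p+1$ | $n+2$ | yes |
| Theorem 3 | budget $t$ | none | $2p+1$ | $n+2p+1$ | no |
| Theorem 4 | $k$ corners | see Section 4 | $k+1$ | $k+1$ | no |

Our contributions are: 1. exact reductions for the penalized and the constrained Elastic Net that assume nothing about the solution; 2. a general reduction that also covers the Huber loss, classification, coefficient bounds and fused penalties; 3. lower bounds showing that the number of samples in Theorem 1 is optimal, and that its dimension has optimal order when $p\ge n$.

## 2 Notation and Background

We write $\mathbf 1$ for the all-ones vector, $e_j$ for a standard basis vector, $z_+=\max(z,0)$, and $(a;b)$ for vertical stacking. The number of non-zero entries of $X$ is $\operatorname{nnz}(X)$. Running times count arithmetic operations and square roots. A star marks an optimal solution or value.

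**Elastic Net.** Let $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\lambda_2>0$. The penalized Elastic Net is
$$
\min_\beta\ F(\beta)=\|X\beta-y\|^2+\lambda_2\|\beta\|^2+2\sum_{j=1}^p\mu_j|\beta_j|,\qquad \mu\ge0. \tag{1}
$$
The usual choice is $\mu=\lambda_1\mathbf 1$. Separate penalties occur in *glmnet* and in the adaptive Elastic Net [15]. The constrained Elastic Net, with budget $t>0$, is
$$
\min_\beta\ \|X\beta-y\|^2+\lambda_2\|\beta\|^2\quad\text{such that}\quad\|\beta\|_1\le t. \tag{2}
$$

**SVM with squared hinge loss.** Given $m$ samples $\hat x_i\in\mathbb R^d$ with labels $\hat y_i=\pm1$, let $Z$ have columns $z_i=\hat y_i\hat x_i$. The SVM without bias minimizes $\frac12\|w\|^2+\sum_iC_i(1-z_i^\top w)_+^2$, where $0<C_i<\infty$. We call it *unweighted* if all $C_i$ equal one constant $C$, as in [13]. Its dual is
$$
\min_{\alpha\ge0}\ D(\alpha)=\alpha^\top M\alpha-2\cdot\mathbf 1^\top\alpha,\qquad M=Z^\top Z+\operatorname{diag}\Big(\frac1{2C_i}\Big). \tag{3}
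$$
The unique solution is characterized by
$$
\alpha^*\ge0,\qquad M\alpha^*-\mathbf 1\ge0,\qquad \alpha_i^*(M\alpha^*-\mathbf 1)_i=0\ \text{ for all }i. \tag{4}
$$
The primal and dual solutions are related by $w^*=Z\alpha^*$ and $\alpha_i^*=2C_i(1-z_i^\top w^*)_+$. Sample $i$ is a support vector if $\alpha_i^*>0$, and by (4) there is always at least one. Only $Z$ matters, so we specify $Z$ and may choose the labels freely.

## 3 The Reduction of Penalized and Constrained Elastic Nets to SVM

We first write (1) as a quadratic program over the non-negative orthant. We then show how one extra sample turns such a program into (3).

**Reformulation of the Elastic Net.** We use the standard splitting of $\beta$ into positive and negative parts. Put $A=[X,-X]$, $\hat\mu=(\mu;\mu)$ and $g=A^\top y-\hat\mu$. For $a=(a^+;a^-)\ge0$,
$$
G(a):=\|Aa\|^2+\lambda_2\|a\|^2-2g^\top a\ \ge\ F(a^+-a^-)-\|y\|^2,
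$$
with equality if $a_j^+a_j^-=0$ for all $j$. Hence $G$ is minimized over $a\ge0$ at $a^\circ=(\beta^*_+;(-\beta^*)_+)$, and
$$
F(a^+-a^-)-F^*\le G(a)-G^*. \tag{5}
$$
The obstacle is the linear term. In (3) it is given by $\mathbf 1$, whereas $g_j+g_{p+j}=-2\mu_j\le0$. No positive rescaling of the variables can make the two agree.

**The anchor.** The next lemma overcomes this obstacle.

**Lemma 1.** *Let $S$ have $k$ columns, let $C>0$, and let $a^*$ minimize*
$$
P(a)=\|Sa\|^2+\tfrac1{2C}\|a\|^2-2h^\top a
$$
*over $a\ge0$. Suppose that $S^\top v=\mathbf 1-h$, and that $C_0>0$ satisfies $C_0\ge\max\{\|v\|^2,\mathbf 1^\top a^*\}$. Define*
$$
K=\frac1{\sqrt{2C_0-\|v\|^2}},\qquad
Z=\begin{bmatrix}S&\dfrac{v}{2C_0}\\[2mm]K(\mathbf 1-h)^\top&K-\dfrac1{2C_0K}\end{bmatrix}. \tag{6}
$$
*Give the first $k$ samples the constant $C$ and the last sample, the anchor, the constant $C_0$. Then for $\alpha=(a;s)\ge0$,*
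$$
D(\alpha)=P(a)+K^2\big(s+(\mathbf 1-h)^\top a-K^{-2}\big)^2-K^{-2}. \tag{7}
$$
*Moreover $P(a)-P^*\le D(\alpha)-D^*$. In particular, the first $k$ entries of $\alpha^*$ form $a^*$.*

*Proof.* Put $c=\mathbf 1-h$ and $\varepsilon_0=1/(2C_0)$, so that $\varepsilon_0^2/K^2=\varepsilon_0-\varepsilon_0^2\|v\|^2$. The two row blocks of $Z\alpha$ have squared norms
$$
\|Sa\|^2+2\varepsilon_0s\,c^\top a+\varepsilon_0^2\|v\|^2s^2
$$
and
$$
K^2(c^\top a)^2+2(K^2-\varepsilon_0)s\,c^\top a+(K^2-\varepsilon_0-\varepsilon_0^2\|v\|^2)s^2.
$$
Therefore $\|Z\alpha\|^2+\varepsilon_0s^2=\|Sa\|^2+K^2(s+c^\top a)^2$. Since $\mathbf 1^\top\alpha=h^\top a+(s+c^\top a)$, completing the square gives (7).

From $P(a^*)\le P(0)=0$ we get $h^\top a^*\ge0$. Thus $c^\top a^*\le C_0\le K^{-2}$, and the feasible choice $s=K^{-2}-c^\top a^*$ makes the square in (7) vanish. So $D^*=P^*-K^{-2}$, and the inequality follows. ∎

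### 3.1 The penalized problem

**Theorem 1.** *Every instance of (1) reduces in $O(\operatorname{nnz}(X)+n+p)$ operations to one unweighted SVM with $2p+1$ samples in dimension $n+2p+1$, with $\operatorname{nnz}(Z)\le2\operatorname{nnz}(X)+n+6p+1$. For an explicit $\tau>0$ and every $\alpha=(a^+;a^-;s)\ge0$,*
$$
F\Big(\frac{a^+-a^-}{\tau}\Big)-F^*\le\frac{D(\alpha)-D^*}{\tau^2}. \tag{8}
$$
*In particular, $\beta^*=(a^+-a^-)/\tau$ at $\alpha=\alpha^*$.*

**Data set construction.** Set
$$
\varepsilon=\frac{\lambda_2}{8p+9},\qquad C=C_0=\frac1{2\varepsilon},\qquad \rho=\sqrt{\lambda_2-\varepsilon},\qquad \tau=\big(1+\|\mu\|^2+\lambda_2\|y\|^2\big)^{-1/2},
$$
and form (6) with
$$
S=\begin{bmatrix}A\\ \rho I_{2p}\end{bmatrix},\qquad h=\tau g,\qquad v=\begin{bmatrix}-\tau y\\ (\mathbf 1+\tau\hat\mu)/\rho\end{bmatrix}.
$$
The bounds on size and time can be read off from these formulas.

**Optimal solution.** Here $P(a)=\tau^2G(a/\tau)$, so $a^*=\tau a^\circ$. We check the hypotheses of Lemma 1. First, $S^\top v=-\tau A^\top y+\mathbf 1+\tau\hat\mu=\mathbf 1-h$. Second,
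$$
\rho^2\|v\|^2\le\lambda_2\tau^2\|y\|^2+4p+4\tau^2\|\mu\|^2\le4p+4.
$$
As $\rho^2=(8p+8)\varepsilon$, this gives $\|v\|^2\le C$. Third, $\lambda_2\|\beta^*\|^2\le F(0)=\|y\|^2$, so
$$
\mathbf 1^\top a^*=\tau\|\beta^*\|_1\le\frac{\tau\sqrt p\,\|y\|}{\sqrt{\lambda_2}}\le\frac{\sqrt p}{\lambda_2}\le C.
$$
Lemma 1 and (5) now give (8). ∎

**Implementation details.** The whole reduction is the following MATLAB wrapper.

```matlab
function beta = AnchorEN(X, y, mu, lambda2)
p = size(X,2);  C = (8*p+9)/(2*lambda2);
rho = sqrt(lambda2 - 1/(2*C));
tau = 1/sqrt(1 + mu'*mu + lambda2*(y'*y));
S = [X, -X; rho*speye(2*p)];
v = [-tau*y; (1 + tau*[mu; mu])/rho];
K = 1/sqrt(2*C - v'*v);
Z = [S, v/(2*C); K*(v'*S), K - 1/(2*C*K)];
alpha = SVMDual(Z', ones(2*p+1,1), C);
beta = (alpha(1:p) - alpha(p+1:2*p))/tau;
```

**Conditioning.** Although $C$ grows with $p$, the dual stays well conditioned. Let $B(a)=\|Aa\|^2+\lambda_2\|a\|^2$. The quadratic part of (7) is $B(a)+(Ks+Kv^\top Sa)^2$. Since $K^2\|v\|^2\le1$, we have $(Kv^\top Sa)^2\le B(a)$. The quadratic part therefore lies between $1/3$ and $3$ times $B(a)+K^2s^2$. After rescaling the single variable $s$, its condition number is at most $9(1+2\|X\|_2^2/\lambda_2)$, which is nine times that of $G$.

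### 3.2 Low dimension

When $p\gg n$, primal solvers benefit from a dimension close to $n$. We can achieve this by giving the anchor its own constant. If the anchor is labeled $-1$ and all other samples $+1$, this constant is an ordinary class weight, as offered by *liblinear* [4].

**Theorem 2.** *Let $\mu=\lambda_1\mathbf 1$ with $\lambda_1>0$, and let $y\ne0$. Then (1) reduces in $O(\operatorname{nnz}(X)+n+p)$ operations to one SVM with $2p+1$ samples in dimension $n+2$. The first $2p$ samples have $C=1/(2\lambda_2)$, and the anchor may have any $C_0\ge5\|y\|^2/\lambda_1^2$. If $\alpha^*=(a;s)$, then*
$$
\beta^*=\frac{a^+-a^-}{1/\lambda_1-g^\top a/\|y\|^2}. \tag{9}
$$

**Data set construction.** Form (6) with
$$
S=\begin{bmatrix}A\\ g^\top/\|y\|\end{bmatrix},\qquad h=\frac g{\lambda_1},\qquad v=\frac1{\lambda_1}\begin{bmatrix}y\\-2\|y\|\end{bmatrix}.
$$
Since $A^\top y=g+\lambda_1\mathbf 1$, we have $S^\top v=(A^\top y-2g)/\lambda_1=\mathbf 1-h$. Also $\|v\|^2=5\|y\|^2/\lambda_1^2\le C_0$.

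**Optimal solution.** Now
$$
P(a)=\|Aa\|^2+\lambda_2\|a\|^2+\frac{(g^\top a)^2}{\|y\|^2}-\frac{2g^\top a}{\lambda_1}.
$$
From $G(a^\circ)\le0$ we get $g^\top a^\circ\ge0$. Hence the linear equation
$$
\kappa=1/\lambda_1-\kappa\,g^\top a^\circ/\|y\|^2
$$
has a solution $\kappa\in(0,1/\lambda_1]$. It gives $\nabla P(\kappa a^\circ)=\kappa\nabla G(a^\circ)$. The optimality conditions of $G$ at $a^\circ$ thus imply those of $P$ at $\kappa a^\circ$, so $a^*=\kappa a^\circ$. Finally, $2\lambda_1\|\beta^*\|_1\le F(0)$ yields $\mathbf 1^\top a^*\le\|y\|^2/(2\lambda_1^2)\le C_0$. Lemma 1 applies, and the denominator in (9) equals $\kappa$. ∎

For a solver without class weights, take $C_0=NC$ with $N=\lceil10\lambda_2\|y\|^2/\lambda_1^2\rceil$ and list the anchor $N$ times.

### 3.3 The constrained problem

SVEN replaces the constraint $\mathbf 1^\top a\le t$ by an equality, and this can change the answer. Let $p=1$, let $X=y$ be a unit vector, and take $\lambda_2=t=1$. The solution of (2) is $1/2$. SVEN minimizes $(\beta-1)^2+(1+\beta^2)/2$ and returns $2/3$. We repair this by using the anchor as a slack variable that carries no ridge penalty.

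**Theorem 3.** *Every instance of (2) reduces in $O(np)$ operations to one unweighted SVM with $2p+1$ samples in dimension $n+2p+1$. If $\alpha^*=(a^+;a^-;s)$, then $\beta^*=t(a^+-a^-)/\mathbf 1^\top\alpha^*$.*

**Data set construction.** Put $\varepsilon=\lambda_2/(4p+1)$, $C=1/(2\varepsilon)$, $\rho=\sqrt{4p\varepsilon}$, $K=\sqrt{2\varepsilon}$, and
$$
Z=\begin{bmatrix}A-y\mathbf 1^\top/t&-y/t\\ \rho I_{2p}&(\varepsilon/\rho)\mathbf 1\\ K\mathbf 1^\top&K/2\end{bmatrix}.
$$
The upper left block is the matrix of SVEN. The two lower row blocks are (6) with $S=\rho I$, $h=0$, $v=\mathbf 1/\rho$ and $C_0=C=\|v\|^2$.

**Optimal solution.** Write $\omega=\mathbf 1^\top\alpha$. By (7),
$$
D(\alpha)=\|Aa-\omega y/t\|^2+\lambda_2\|a\|^2+K^2\omega^2-2\omega.
$$
The non-zero vectors $\alpha\ge0$ correspond bijectively, through $\bar a=ta/\omega$, to the pairs $(\omega,\bar a)$ with $\omega>0$, $\bar a\ge0$ and $\mathbf 1^\top\bar a\le t$. With $R(\bar a)=\|A\bar a-y\|^2+\lambda_2\|\bar a\|^2$ we obtain
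$$
D=\omega^2\big(R(\bar a)/t^2+K^2\big)-2\omega.
$$
The minimum over $\omega$ is $-1/(R(\bar a)/t^2+K^2)$, which is negative and strictly increasing in $R$. So the optimal $\bar a$ minimizes $R$ subject to $\bar a\ge0$ and $\mathbf 1^\top\bar a\le t$. For each such $\bar a$, the vector $\bar a^+-\bar a^-$ is feasible for (2) and has objective at most $R(\bar a)$. Splitting $\beta^*$ attains equality, so the optimal $\bar a$ yields $\beta^*$. ∎

## 4 The Reduction for General Losses and Penalties

The number $2p$ has a geometric meaning, which leads to a more general reduction.

**Corners.** A convex function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is *piecewise quadratic* if its domain is a non-empty finite union of closed intervals, on each of which it is a polynomial of degree at most two. The graph of its subdifferential is a monotone polygonal line [10]. We call the points where this line changes direction the *corners* of $\varphi$. The absolute value and the Huber loss have two corners. The squared hinge and the indicator of a half-line have one.

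We call $\varphi$ *smooth* if it is finite and differentiable everywhere. A *definite quadratic* is a quadratic polynomial with positive definite Hessian.

**Theorem 4.** *Let $q$ be a definite quadratic on $\mathbb R^p$, and let $\varphi_1,\dots,\varphi_N$ be convex and piecewise quadratic with $k$ corners in total. Suppose that the vectors $x_i$ belonging to non-smooth $\varphi_i$ are linearly independent. Then*
$$
\min_\beta\ q(\beta)+\sum_{i=1}^N\varphi_i(x_i^\top\beta) \tag{10}
$$
*reduces to one unweighted SVM with $k+1$ samples in dimension $k+1$, and $\beta^*$ is an affine function of $\alpha^*$. The data set and the affine function can be computed in $O((N+p+k)^3)$ operations.*

Problem (1) has $k\le2p$. The Elastic Net penalty gives $k\le2p+2n$ with the Huber loss, and $k\le2p+n$ with the squared hinge or expectile loss. Adding coefficient bounds to (1) gives $k\le4p$. Ridge regression with the fused penalty $\sum_j|\beta_{j+1}-\beta_j|$ has $k=2p-2$.

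**One variable per corner.** We start with a single smooth function.

**Lemma 2.** *Let $\varphi$ be smooth and piecewise quadratic with $k$ corners and a positive leading coefficient on every piece. There is a definite quadratic $\Phi$ on $\mathbb R^{1+k}$ with $\varphi(z)=\min_{\xi\ge0}\Phi(z,\xi)$.*

*Proof.* We use induction, the case $k=0$ being trivial. Let $b$ be the last breakpoint, and let $c$ and $c'$ be the coefficients of $z^2$ immediately to its left and right. Let $\psi$ agree with $\varphi$ up to $b$ and continue beyond $b$ without changing its polynomial. By induction $\psi(z)=\min_{\xi\ge0}\Psi(z,\xi)$, and we have $\varphi(z)=\psi(z)+(c'-c)(z-b)_+^2$.

If $c'>c$, take
$$
\Phi=\Psi(z,\xi)+(c'-c)(z-b+\eta)^2.
$$
Minimizing over $\xi\ge0$ and $\eta\ge0$ gives $\varphi(z)$.

If $c'<c$, put $\gamma=cc'/(c-c')>0$ and take
$$
\Phi=\Psi(z-\eta,\xi)+\psi'(b)\eta+\gamma\eta^2.
$$
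Minimizing over $\xi$ leaves a convex function of $\eta$ whose derivative at zero is $\psi'(b)-\psi'(z)$. For $z\le b$ the minimum is therefore at $\eta=0$ and equals $\varphi(z)$. For $z>b$ the point $\eta=c(z-b)/(c+\gamma)\in(0,z-b)$ is stationary. Its value is
$$
\psi(b)+\psi'(b)(z-b)+\frac{c\gamma}{c+\gamma}(z-b)^2=\varphi(z).
$$
In both cases an invertible linear substitution turns $\Phi$ into a sum of definite quadratics in separate variables, so $\Phi$ is definite. ∎

We now prove Theorem 4. If $k=0$, problem (10) is a linear system, so assume $k\ge1$. For a positive definite matrix $Q$ put $\nu(Q)=1/\operatorname{tr}Q^{-1}\le\lambda_{\min}(Q)$.

**The smooth terms.** By the independence assumption, a linear change of variables makes the non-smooth terms act on distinct coordinates. Adding zero functions where necessary, the objective becomes
$$
q(\beta)+\sum_i\ell_i(x_i^\top\beta)+\sum_{j=1}^p\psi_j(\beta_j)
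$$
with all $\ell_i$ smooth. Let $\beta^\top Q\beta$ be the quadratic part of $q$, and put $\delta=\nu(Q)/(2+\sum_i\|x_i\|^2)$. We add $\delta z^2$ to every $\ell_i$ and $\psi_j$ and subtract the same terms from $q$, which remains definite. This shears the subdifferential graphs. The number of corners is unchanged, and every edge now has slope in $(0,\infty]$.

Applying Lemma 2 to each $\ell_i$ gives
$$
q(\beta)+\sum_i\ell_i(x_i^\top\beta)=\min_{\xi\ge0}R(\beta,\xi).
$$
Here $R$ is a definite quadratic: if its quadratic part vanishes, then $q$ forces $\beta=0$, and Lemma 2 then forces $\xi=0$. Completing the square, we write
$$
R(\beta,\xi)=(\beta-b(\xi))^\top H(\beta-b(\xi))+R_0(\xi),
$$
with $H\succ0$, $b$ affine and $R_0$ definite.

**The non-smooth terms.** Put $\Lambda=1+\operatorname{tr}H$ and $\tilde H=(H^{-1}-I/\Lambda)^{-1}\succ0$. Since $\tilde H^{-1}+I/\Lambda=H^{-1}$,
$$
(\beta-b)^\top H(\beta-b)=\min_u\ (u-b)^\top\tilde H(u-b)+\Lambda\|u-\beta\|^2.
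$$
So (10) is equivalent to minimizing, over $\beta$, $u$ and $\xi\ge0$,
$$
(u-b(\xi))^\top\tilde H(u-b(\xi))+R_0(\xi)+\sum_j\big[\psi_j(\beta_j)+\Lambda(u_j-\beta_j)^2\big]. \tag{11}
$$
Stationarity in $u$ gives
$$
\beta^*=u^*+\tilde H(u^*-b(\xi^*))/\Lambda. \tag{12}
$$

We minimize (11) over $\beta$ first. The $j$th bracket becomes a Moreau envelope of $\psi_j$, which is finite and differentiable [10]. The graph of its derivative is the image of the graph of $\partial\psi_j$ under the invertible linear map $(z,s)\mapsto(z+s/(2\Lambda),s)$. The envelope therefore has as many corners as $\psi_j$, and all slopes of its derivative lie in $(0,2\Lambda]$.

Lemma 2 applies to each envelope and introduces variables $\eta\ge0$. The result is a definite quadratic in $(u,\xi,\eta)$, where $u$ is free and $a=(\xi;\eta)$ has exactly $k$ entries. The optimal $u$ is affine in $a$. Eliminating it leaves
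$$
\min_{a\ge0}\ a^\top Wa-2f^\top a,\qquad W\succ0, \tag{13}
$$
and by (12), $\beta^*$ is an affine function of the solution of (13).

**Data set construction.** Put $\varepsilon=\nu(W)/(4k+5)$ and $C=C_0=1/(2\varepsilon)$. Take a Cholesky factorization $S^\top S=W-\varepsilon I\succeq(4k+4)\varepsilon I$. Set $\tau=(1+\|f\|^2)^{-1/2}$, $h=\tau f$ and $v=S^{-\top}(\mathbf 1-h)$, and form (6).

**Optimal solution.** Since $\|h\|\le1$, we have $\|v\|^2\le(2k+2)/((4k+4)\varepsilon)=C$. The minimizer $a^*$ of $P$ is $\tau$ times the solution of (13). By complementarity,
$$
\nu(W)\|a^*\|^2\le a^{*\top}Wa^*=h^\top a^*\le\|a^*\|,
$$
so $\mathbf 1^\top a^*\le\sqrt k/\nu(W)\le C$. Lemma 1 recovers $a^*$, and hence $\beta^*$, from $\alpha^*$.

**Time complexity.** Each of the $k$ induction steps in Lemma 2 takes $O(k^2)$ operations. The rest is a constant number of matrix products, inversions and factorizations of order $O(N+p+k)$. This proves Theorem 4. ∎

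## 5 Optimality of the Reduction

A reduction assigns to each instance an SVM with $m$ samples in dimension $d$, together with a read-out $\alpha\mapsto\beta(\alpha)$ such that $\beta(\alpha^*)=\beta^*$. We allow arbitrary constants $C_i>0$. Any lower bound needs some restriction, since an unrestricted reduction could solve the problem itself. We consider two.

* A reduction is *accurate* if two conditions hold for all $\alpha\ge0$ near $\alpha^*$. First, $\beta(\alpha)=r(\alpha)L\alpha$ with a fixed matrix $L$ and a positive continuous function $r$. Second, $F(\beta(\alpha))-F^*\le\Gamma\,(D(\alpha)-D^*)$. The function $r$, the constant $\Gamma$ and the data set may depend on the instance in any way.
* A reduction for a family of instances with parameter $\theta$ is *differentiable* if $Z$, the $C_i$ and the read-out are continuously differentiable in $(\theta,\alpha)$ near $\theta=0$, $\alpha=\alpha^*(0)$. The read-out may be non-linear and may use the data.

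The following family suffices for all our bounds. Fix $\lambda_2>0$ and orthonormal vectors $x,y\in\mathbb R^n$, where $n\ge2$. For $u\in[-1,1]^p$, let $X(u)$ have the unit columns $u_jy+\sqrt{1-u_j^2}\,x$. The parameter is $\theta=(u,\mu)$ with $\mu\ge0$. The reduction of Theorem 1 is both accurate and differentiable on this family.

**Theorem 5.** *For reductions of (1) on this family, the following hold.*

*(a) Every accurate reduction has $m\ge2p+1$, even if it handles only $\mu=\lambda_1\mathbf 1$.*

*(b) Every differentiable reduction has $m\ge2p+1$. If it handles only $\mu=\lambda_1\mathbf 1$, it still has $m\ge1+p\log_23$.*

*(c) Every accurate and differentiable reduction with $m=2p+1$ has $d\ge p$.*

**Accurate reductions.** Call feature $l$ *strictly inactive* if $|(X^\top(y-X\beta^*))_l|<\mu_l$. Then $\beta_l^*=0$, and convexity gives $F(\beta)-F^*\ge c|\beta_l|$ for some $c>0$. If $i$ is a support vector, (4) gives $D(\alpha^*+se_i)-D^*=O(s^2)$. On the other hand, the $l$th entry of the read-out at $\alpha^*+se_i$ is $s\,r(\alpha^*+se_i)L_{li}$. Accuracy therefore forces
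$$
L_{li}=0\quad\text{whenever $i$ is a support vector and $l$ is strictly inactive.} \tag{14}
$$

Take $\mu=\frac12\mathbf 1$. For $u=0$ all features are strictly inactive. A support vector exists, so $L$ has a zero column. For $u=\sigma e_j$ with $\sigma=\pm1$, all features other than $j$ are strictly inactive and $\sigma\beta_j^*>0$. By (14), the columns of all support vectors are multiples of $e_j$, so one of them is a positive multiple of $\sigma e_j$. We have found $2p+1$ distinct columns, which proves (a).

**Linearizing the SVM.** Let $\alpha$ and $\alpha'$ solve (3) for matrices $M$ and $M'$. Adding their variational inequalities gives
$$
(\alpha-\alpha')^\top M'(\alpha-\alpha')\le(\alpha-\alpha')^\top(M'-M)\alpha.
$$
So in a differentiable reduction, $\alpha^*(\theta)$ is Lipschitz near $0$.

Write $M_0=M(0)$. Let $I_+\ne\emptyset$ be the set of support vectors at $\theta=0$. Let $I_0$ be the set of indices at which both $\alpha^*(0)$ and $M_0\alpha^*(0)-\mathbf 1$ vanish. Then $m\ge|I_0|+1$.

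Fix a direction $\theta=(u,\mu)\in\mathbb R^p\times\mathbb R^p_{\ge0}$. The quotients $(\alpha^*(s\theta)-\alpha^*(0))/s$ stay bounded as $s\downarrow0$. Let $\Delta$ be a limit point and put
$$
\zeta=M_0\Delta+\big(\mathrm dM(0)[\theta]\big)\alpha^*(0).
$$
Passing to the limit in (4) shows that $\zeta=0$ on $I_+$, that $\Delta=0$ outside $I_+\cup I_0$, and that $\Delta$ and $\zeta$ are non-negative and complementary on $I_0$. We eliminate $\Delta_{I_+}$ using the equations on $I_+$ and obtain
$$
\Delta_{I_0}\ge0,\qquad\zeta_{I_0}=\tilde M\Delta_{I_0}+Q\theta\ge0,\qquad\Delta_{I_0}^\top\zeta_{I_0}=0. \tag{15}
$$
Here $\tilde M\succ0$ is a Schur complement, and $Q$ is a fixed matrix with $|I_0|$ rows. System (15) is the optimality system of a strongly convex program. Its solution is thus unique and depends continuously on $Q\theta$. Hence the quotients converge, and the chain rule gives fixed matrices $L_0,L_1$ with
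$$
T(\theta):=\lim_{s\downarrow0}\frac{\beta^*(s\theta)-\beta^*(0)}s=L_0\theta+L_1\Delta_{I_0}(Q\theta). \tag{16}
$$

**Linearizing the Elastic Net.** We have $\beta^*(0)=0$, $X(su)^\top y=su$, and $X(su)^\top X(su)\to\mathbf 1\mathbf 1^\top$. Substituting $\beta=sb$ in (1) and using strong convexity,
$$
T(u,\mu)=\arg\min_b\ b^\top Hb-2u^\top b+2\sum_j\mu_j|b_j|,\qquad H=\mathbf 1\mathbf 1^\top+\lambda_2I. \tag{17}
$$
Near the point $(u,\mu)=(\sigma e_j,\mathbf 1)$, the optimality conditions give
$$
T(u,\mu)=\frac{(\sigma u_j-\mu_j)_+}{1+\lambda_2}\,\sigma e_j. \tag{18}
$$
Let $(u',\mu')\in\ker Q$. By (16), $T$ is affine along this direction. By (18), this requires $\sigma u_j'=\mu_j'$ for every $j$ and both signs, so $(u',\mu')=0$. Thus $Q$ is injective, $|I_0|\ge2p$, and $m\ge2p+1$.

If only $\mu=\lambda_1\mathbf 1$ is handled, then (15)–(17) hold with $\theta=(u,\lambda_1)$. At each point $T$ agrees with one of at most $2^{|I_0|}$ fixed linear maps, one for each support of $\Delta_{I_0}$. Take $\pi\in\{-1,0,1\}^p$ with support $J$. Near $(u,\lambda_1)=(H\pi+\pi,1)$ we have $T_J=H_{JJ}^{-1}(u_J-\lambda_1\pi_J)$ and $T=0$ outside $J$. These are $3^p$ distinct linear maps. Each must be among the fixed ones, because finitely many proper subspaces cannot cover an open set. So $2^{m-1}\ge3^p$, which completes (b).

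**The dimension.** Under the hypotheses of (c), the proof of (a) identifies all columns of $L$. Give the zero column the index $0$ and the positive multiple of $\sigma e_j$ the index $j\sigma$. Two facts about (15) follow by considering the instances $s\theta$ for small $s$:

1. If $|u_l-(HT)_l|<\mu_l$, then $\Delta_{l+}=\Delta_{l-}=0$, by (14).
2. If $\sigma T_j>0$, then sample $j\sigma$ is a support vector, so $\zeta_{j\sigma}=0$.

When $|u_l|<\mu_l$ for all $l$, sample $0$ is the only support vector. By continuity $I_+=\{0\}$. By the proof of (b), $I_0$ then consists of the other $2p$ samples and $Q$ is invertible. On the cone $\{|u_l|<\mu_l\text{ for all }l\}$, fact 1 gives $\zeta_{I_0}=Q\theta\ge0$. By fact 2, (18) and continuity, $\zeta_{j\sigma}$ vanishes on a relatively open part of the facet $\sigma u_j=\mu_j$. Therefore
$$
(Q\theta)_{j\sigma}=c_{j\sigma}(\mu_j-\sigma u_j),\qquad c_{j\sigma}>0.
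$$

Now fix $j\ne l$ and signs $\sigma,\sigma'$. Take $\mu=\mathbf 1$, take $\sigma u_j$ slightly above $1$, and set the other entries of $u$ to zero. Then $\Delta_{j\sigma}>0$ is the only non-zero entry of $\Delta_{I_0}$, since all other entries of $\zeta_{I_0}$ are positive. Move $u_l$ from $0$ to $T_j+\sigma'$. Along the way $T$ does not change. Neither does $\Delta_{I_0}$, by fact 1 and because rows $j\pm$ of $Q$ do not involve $u_l$. Just beyond the endpoint we have $\sigma'T_l>0$. So fact 2 and continuity give $\zeta_{l\sigma'}=0$ at the endpoint, that is,
$$
\tilde M_{l\sigma',j\sigma}\,\Delta_{j\sigma}=c_{l\sigma'}\,\sigma'T_j.
$$
Dividing by $c_{l\sigma'}$ and summing over $\sigma'$ gives $\sum_{\sigma'}\tilde M_{l\sigma',j\sigma}/c_{l\sigma'}=0$.

With the samples taken at $\theta=0$, the off-diagonal entries of $\tilde M$ are $z_i^\top Ez_{i'}$, where
$$
E=I-\frac{z_0z_0^\top}{\|z_0\|^2+1/(2C_0)}\succ0.
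$$
Hence the $p$ vectors $z_{j+}/c_{j+}+z_{j-}/c_{j-}\in\mathbb R^d$ are pairwise orthogonal with respect to $E$. They are non-zero, because $z_i^\top w^*=1$ for all $i\in I_0$. Thus $d\ge p$. ∎

**The hypotheses of Theorem 4.** A differentiable reduction makes $\beta^*(\theta)$ Lipschitz near $0$. Two examples show that, if either hypothesis of Theorem 4 is dropped, there may be no differentiable reduction of any size.

Without definiteness, consider $(\beta_1+(1+\theta)\beta_2-2)^2+2\|\beta\|_1$. The optimal $\beta_1$ is $1$ for small $\theta<0$ and $0$ for $\theta>0$.

Without independence, consider $\|\beta\|^2+|\beta_1|+|\beta_1+\theta_1\beta_2-\theta_2|$. For $\theta_1>0$ and $0\le\theta_2\le\theta_1^2/2$, the solution is $(0,\theta_2/\theta_1)$, as the subgradients $\pm2\theta_2/\theta_1^2$ certify. This is not Lipschitz near $0$.

## 6 Related Work

The closest results are those of Jaggi [6] and Zhou et al. [13]. Torres-Barrán, Alaíz and Dorronsoro [12] use the same connection to solve the Lasso and Elastic Net with $\nu$-SVM software. These reductions start from an L1 budget. Combining [6] with the data augmentation of Zou and Hastie [14] handles (2) without tightness, but it produces a hard-margin problem. Theorem 3 produces a soft-margin SVM with an explicit finite $C$, and reuses the translation and normalization of [6, 13]. We are not aware of an earlier single-call reduction of (1) to (3), or of earlier lower bounds on its size.

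Several ingredients are classical. The block $\rho I$ is a version of the augmentation in [14]. The extra row and the rescaling in Theorem 2 adapt the passage from least distance programming to non-negative least squares of Lawson and Hanson [7]. Lemma 2 is the variational form of a series-parallel circuit with one diode per breakpoint, in the spirit of Dennis [3]. The smoothing in (11) is related to the forward-backward envelope [8]. The linearization (15) is standard in the sensitivity analysis of complementarity problems [1, 9].

Piecewise quadratic losses also underlie the path algorithms of Rosset and Zhu [11] and the ReHLine solver of Dai and Qiu [2]. Those works design dedicated algorithms, whereas Theorem 4 constructs an input for an unmodified SVM solver.

## 7 Conclusion

One additional sample suffices to express every penalized or constrained Elastic Net as a single squared hinge loss SVM. For the penalized problem, no accurate or differentiable reduction uses fewer samples.

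### 7.1 Discussion

Our results are theoretical, and we make no claims about measured running times. The constructions have different costs: 1. Theorems 1 and 3 increase $C$ by a factor of order $p$ over SVEN, which may slow primal solvers; 2. Theorem 2 keeps the constant of SVEN and nearly its dimension, but needs a class weight or repeated anchors; 3. Theorem 4 needs cubic preprocessing. For differentiable reductions that handle only a common penalty $\lambda_1$, the optimal number of samples lies between $1+p\log_23$ and $2p+1$, and we leave its exact value open.
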